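# An Exact Lifting Theorem for Higher-Order Deep Homomorphism Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a deep homomorphism network on $m$-tuples of vertices can be replaced by one on $k$-tuples, for $k\ge2$. Maehara's lifting theorem gives such a replacement for the idle lifts of position-symmetric $k$-label closures, where $m=k+1$. For an arbitrary pattern closure, we show that the answer depends on its *attachment number* $\kappa$: the largest number of labelled vertices adjacent to one component of the unlabelled part of a pattern. If $\kappa\le k$ and the network can sum over each coordinate, then an explicit $k$-label network, its *shadow*, has exactly the same expressive power. Neither idleness nor symmetry is assumed. If $\kappa>k$, then no finite $k$-label vocabulary is even as expressive. The earlier proof generates the same graphs with fewer labels, and we show that this is impossible in general. We use an entropy argument instead, which recovers an $m$-ary homomorphism count from its $k$-ary marginals. As an application, we decide which full (non-idle) lifts can be realised with $k$ labels.

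## 1 Introduction

### 1.1 Background and Motivation

Message-passing graph neural networks (GNNs) are no stronger than colour refinement [18, 24]. Higher-order GNNs pass this limit by keeping a state for every tuple of vertices, so the tuple length is the exponent of their memory cost. Sometimes the exponent can be lowered without loss: the Weisfeiler–Leman test $(k+1)$-WL is equivalent to the folklore test $k$-FWL [10, 16].

Maehara [14] placed this equivalence in an algebra of labelled patterns. A network is specified by a vocabulary of patterns, and its power is that of homomorphism counts from the closure of the vocabulary. The *lifting theorem* of [14] starts from a $k$-label closure that is symmetric in its label positions. It shows that this closure matches its $(k+1)$-label *idle lift*.

Idle lifts are special. A vocabulary pattern acts in them only while the extra label sits on an isolated vertex. This excludes patterns that act while the extra label carries information, and patterns that involve all $k+1$ labels.

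For instance, give 3-WL the additional feature $A_{uv}B_{vw}C_{wu}$, where $A,B,C$ are matrices of pattern counts. Handing the three matrices to 2-FWL may overshoot, because the original network sees only their product. It is not evident that any network on pairs has exactly the right power.

Which $m$-label networks, then, are equivalent to $k$-label networks? We give a necessary and sufficient condition.

### 1.2 Contributions

**The exact lifting theorem.** We associate with every $m$-label vocabulary a $k$-label *shadow*. For a finitely generated closure that can sum over each coordinate, as idle lifts can, three conditions are equivalent (Theorem 4.1, Corollary 4.2):

- its attachment number is at most $k$;
- it has the same expressive power as its shadow;
- some finite $k$-label vocabulary is at least as expressive.

The result holds for every $m$, needs no symmetry, and allows arbitrary patterns. The attachment number is computable (Proposition 3.1).

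**Idle and full lifts.** In the setting of [14], we extend the equality of expressive power from the idle lift to a closure containing it (Corollary 4.4). For the full lift, where patterns act while the extra label is in use, we give a pattern-by-pattern test for whether $k$ labels suffice (Corollary 4.6).

**Sharpness.** The shadow reads several tuples per message. In the absence of symmetry, it also keeps separate blocks of channels. We prove that both features are necessary, that the summation hypothesis is necessary, and that the theorem cannot be proved by generating the same graphs (Proposition 4.8).

## 2 Preliminaries

### 2.1 Graphs and Homomorphisms

Graphs are finite, simple and unfeatured. For $U\subseteq V(F)$, let $N(U)$ be the set of vertices outside $U$ with a neighbour in $U$. A *$k$-labelled pattern* is a graph $F$ with a tuple $\boldsymbol p\in V(F)^k$, possibly with repeated entries. The number of homomorphisms $F\to G$ taking $\boldsymbol p$ to $\boldsymbol u$ is $\hom(F,(G,\boldsymbol u))$.

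Labels are ignored when classes are compared. We write $G\equiv_{\mathcal F}H$ if $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal F$. The class $\mathrm{cl}(\mathcal F)$ consists of the graphs whose counts agree on every such pair [21]. We write $\mathcal F\preceq\mathcal F'$ if $\mathcal F\subseteq\mathrm{cl}(\mathcal F')$, that is, if $\mathcal F'$ is at least as expressive. We write $\mathcal F\approx\mathcal F'$ if this holds in both directions.

### 2.2 Connectors and Pattern Closures

Following [14, Appendix F.6], a *$k$-connector* is a graph $P$ with an *in-tuple* $\boldsymbol r^0$ and *ports* $\boldsymbol r^1,\dots,\boldsymbol r^t$, all in $V(P)^k$. The composite $P(F_1,\dots,F_t)$ identifies the labels of $F_j$ with $\boldsymbol r^j$, merges parallel edges, and is labelled by $\boldsymbol r^0$. It satisfies the chain rule

$$\hom(P(F_1,\dots,F_t),(G,\boldsymbol u))=\sum_{\substack{\varphi:P\to G\\ \varphi(\boldsymbol r^0)=\boldsymbol u}}\ \prod_{j=1}^t\hom(F_j,(G,\varphi(\boldsymbol r^j))).\tag{1}$$

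A composite that would have a loop is undefined, and then the right-hand side is zero. The following connectors recur.

- A connector without ports is a pattern. The pattern $I$ consists of $k$ isolated labelled vertices.
- A connector with one port is a *bilabelled pattern*, and $P(F)$ is written $F\triangleright P$. The connector $J^i$ moves label $i$ to a new isolated vertex, and $A^{ij}$ joins labels $i$ and $j$. Together they form the set $\Sigma_k$.
- *Gluing* $\odot$ is the connector on $k$ isolated vertices listed by $\boldsymbol r^0=\boldsymbol r^1=\boldsymbol r^2$. It multiplies counts.
- *Auxiliary gluing* $\circledast$ is the connector on isolated vertices $u_1,\dots,u_k,*$ with in-tuple $\boldsymbol u$ and ports $\boldsymbol u[i\leftarrow *]$ for $i\in[k]$.

The *closure* $\langle\mathcal Q\rangle$ of a set of connectors is the least class that contains $I$ and is closed under gluing and the connectors in $\mathcal Q$. It is *global* if it is closed under every $J^i$, and *position-symmetric* if it is closed under permuting label positions.

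A *$k$-system* $\mathcal R$ is a set of $k$-connectors in which each tuple $\boldsymbol r^j$ carries a *sort* $s_j$. It generates one class $\langle\mathcal R\rangle_s$ per sort. Each class contains $I$ and is closed under gluing, and a connector takes operands of sorts $s_1,\dots,s_t$ to a pattern of sort $s_0$. We write $\langle\mathcal R\rangle$ for the union of these classes. A system is *finite* if it has finitely many connectors.

The network of $\mathcal R$ has one block of channels per sort. Starting from constant states, it computes

$$\mathbf h^{(\ell)}_s(\boldsymbol u)=\rho_s\Bigg(\mathbf h^{(\ell-1)}_s(\boldsymbol u),\Big(\sum_{\substack{\varphi:P\to G\\ \varphi(\boldsymbol r^0)=\boldsymbol u}}\mu_P\big((\mathbf h^{(\ell-1)}_{s_j}(\varphi(\boldsymbol r^j)))_{j\in[t]}\big)\Big)_{P:\,s_0=s}\Bigg)\tag{2}$$

and pools each block separately. With unrestricted $\rho_s$ and $\mu_P$, its indistinguishability relation is $\equiv_{\langle\mathcal R\rangle}$. For one sort this is [14, Theorem F.24], and Remark C.3 gives the argument for several.

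### 2.3 The Idle Lift

Let $\mathcal P$ be a set of bilabelled patterns with $k\ge2$ labels, and put $\mathcal L_k=\langle\mathcal P\cup\{\circledast\}\rangle$. This is the closure of the network called $k$-FDHN in [14]. Extend each member by an isolated vertex with label $k+1$, and close under gluing, permutations and all $J^i$. The result is the *idle lift* $\mathcal L_{k+1}$.

Suppose that $\mathcal L_k$ is position-symmetric. Then forgetting any label of a member of $\mathcal L_{k+1}$ gives a member of $\mathcal L_k$, and hence $\mathcal L_{k+1}\approx\mathcal L_k$ [14, Theorem 4.1 and Corollary 4.2].

## 3 The Attachment Number and the Shadow

### 3.1 The Attachment Number

A *piece* of a pattern $F$ is a component of the graph obtained by deleting the labelled vertices. The *attachment number* is

$$\kappa(F)=\max\{|N(C)|: C\text{ is a piece of }F\},$$

or $0$ if there is no piece. For a class $\mathcal L$, put $\kappa(\mathcal L)=\max_{F\in\mathcal L}\kappa(F)$.

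The *torso* $P^\circ$ of a connector is obtained by making the vertices of each port pairwise adjacent. We regard it as a pattern labelled by $\boldsymbol r^0$.

**Proposition 3.1.** *Let $\mathcal Q$ be a set of $m$-connectors.*

1. *We have $\kappa(\langle\mathcal Q\rangle)\le\max_{P\in\mathcal Q}\kappa(P^\circ)$, with equality if $m\ge3$ and $\Sigma_m\subseteq\mathcal Q$.*
2. *For finite $\mathcal Q$, the number $\kappa(\langle\mathcal Q\rangle)$ is computable from $\mathcal Q$.*

*Proof.* We follow the pieces through one composition; see Appendix B. □

**Example 3.2** ($m$-WL and $\delta$-$m$-LWL)**.** Let $m\ge3$. The torso of $J^i$ has one piece, with $m-1$ neighbours, so $\kappa(\langle\Sigma_m\rangle)=m-1$. The local test $\delta$-$m$-LWL [17] uses the connectors $J'^i$, which move label $i$ to a new adjacent vertex [14, Example 3.5]. The unlabelled vertex of $I\triangleright A^{12}\triangleright\dots\triangleright A^{1m}\triangleright J'^1$ is adjacent to every label, so this closure has $\kappa=m$.

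### 3.2 The Shadow

Fix $k\le m$. The letters $S,T$ range over the $k$-subsets of $[m]$, and $\boldsymbol x_T$ is the subtuple of $\boldsymbol x$ at the positions in $T$. The *face* of an $m$-labelled pattern $(F,\boldsymbol p)$ at $T$ is $\partial_TF=(F,\boldsymbol p_T)$. The *idle extension* $\iota_TR$ of a $k$-labelled pattern $R$ places its labels at the positions in $T$, in order, and puts new isolated vertices at the other positions.

For an $m$-connector $P$, let $\partial_TP$ be the $k$-connector on the same graph with

- in-tuple $\boldsymbol r^0_T$, of sort $T$;
- a port $\boldsymbol r^j_S$, of sort $S$, for every $j\in[t]$ and every $S$.

Let $\mathrm{Id}$ be the bilabelled pattern on $m$ isolated vertices with $\mathrm{Id}(F)=F$. The *shadow* of a set $\mathcal Q$ of $m$-connectors is the $k$-system

$$\partial_k\mathcal Q=\Big\{\partial_TP:\ P\in\mathcal Q\cup\{\mathrm{Id}\},\ T\in\tbinom{[m]}k\Big\}.$$

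The *plain shadow* has the same connectors and a single sort.

**Example 3.3** (Auxiliary gluing)**.** For $m=k+1$, the connector $\partial_T\mathrm{Id}$ computes $\circledast(R_1,\dots,R_k)\odot R_{k+1}$, up to reordering the operands and their labels. Thus auxiliary gluing arises as the shadow of the trivial connector.

**Remark 3.4** (Cost)**.** On $n$ vertices the shadow stores $\binom mk n^k$ state vectors in place of $n^m$. It still enumerates the homomorphisms of each connector, so we claim no saving in time per layer.

## 4 The Exact Lifting Theorem

### 4.1 When $k$ Labels Suffice

**Theorem 4.1.** *Let $2\le k\le m$, let $\mathcal Q$ be any set of $m$-connectors, and put $\mathcal L=\langle\mathcal Q\rangle$.*

1. *If $\mathcal L$ is global, then $\iota_TR\in\mathcal L$ for every $R\in\langle\partial_k\mathcal Q\rangle_T$, and hence $\langle\partial_k\mathcal Q\rangle\preceq\mathcal L$. If $\mathcal L$ is also position-symmetric, the same holds for the plain shadow and every $T$.*
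2. *If $\kappa(\mathcal L)\le k$, then $\mathcal L\preceq\langle\partial_k\mathcal Q\rangle$.*
3. *If $\kappa(\mathcal L)>k$, then $\mathcal L\not\preceq\langle\mathcal R\rangle$ for every finite $k$-system $\mathcal R$.*

*Proof.* Item 1 is an induction on the construction. For item 2, each count factorises over the faces, and the shadow recovers it from its marginals; see Appendix C. For item 3, we glue many copies of one pattern and apply the Cai–Fürer–Immerman (CFI) construction; see Appendix D. □

**Corollary 4.2.** *Suppose that $\mathcal Q$ is finite and $\mathcal L$ is global. The following are equivalent:*

- *(a) $\kappa(\mathcal L)\le k$;*
- *(b) $\mathcal L\approx\langle\partial_k\mathcal Q\rangle$;*
- *(c) $\mathcal L\preceq\langle\mathcal R\rangle$ for some finite $k$-system $\mathcal R$.*

*If $\mathcal L$ is position-symmetric, the plain shadow may be used in (b).*

*Proof.* Items 1 and 2 give (a)⇒(b). The shadow is finite, so (b)⇒(c). Item 3 gives (c)⇒(a). The closure of the plain shadow contains that of the shadow, so the same argument applies to it. □

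Generation with fewer labels also extends, provided that additional graphs may be generated.

**Proposition 4.3.** *Let $\mathcal Q$ be finite, $k\ge1$, and $\kappa(\mathcal L)\le k$. Then a finite set of $k$-connectors generates the underlying graph of every member of $\mathcal L$. Consequently, for every finite $\mathcal Q$, the least number of labels of a finite system at least as expressive as $\mathcal L$ is $\max\{1,\kappa(\mathcal L)\}$.*

*Proof.* Appendix B generates the pieces one at a time. The lower bound in Appendix D holds for all $k\ge1$. □

### 4.2 Idle and Full Lifts

The next statement contains [14, Corollary 4.2]. We use the notation of Section 2.3.

**Corollary 4.4.** *Let $\mathcal L_k$ be position-symmetric. Let $\mathcal D$ be the set of all $(k+1)$-labelled patterns $D$ with $\kappa(D)\le k$ whose faces lie in $\mathcal L_k$, and put $\widehat{\mathcal L}=\langle\mathcal D\cup\{J^1,\dots,J^{k+1}\}\rangle$. Then $\mathcal L_{k+1}\subseteq\widehat{\mathcal L}$ and $\mathcal L_k\approx\mathcal L_{k+1}\approx\widehat{\mathcal L}$.*

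*Proof.* The shadow of this vocabulary generates only members of $\mathcal L_k$; see Appendix C.3. □

**Example 4.5** (A product feature)**.** Take three labelled vertices and attach a 2-labelled pattern, with distinct labels, to each pair. The resulting pattern $D$ has count $A_{uv}B_{vw}C_{wu}$ and $\kappa(D)\le2$. Give 2-FDHN only the faces of $D$ as features, in both label orders. These are the matrices $A\circ(BC)^\top$, $B\circ(CA)^\top$, $C\circ(AB)^\top$ and their transposes, where $\circ$ is the entrywise product. By Corollary 4.4, this network determines $\sum_{u,v,w}(A_{uv}B_{vw}C_{wu})^N$ for every $N$.

The lift $P^{i+}$ of a bilabelled pattern adds an isolated vertex at position $i$ of both tuples, moving the old entries there to position $k+1$ if $i\le k$. The set $\mathcal P^+$ consists of all $P^{i+}$ with $i\in[k+1]$, together with $J^{k+1}$, and $\Sigma_k^+=\Sigma_{k+1}$ [14, Appendix D]. We call $\langle\mathcal P^+\rangle$ the *full lift*. The lifting theorem covers $P^{i+}$ only on operands whose position $i$ is idle [14, Corollary D.3].

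Call $P$ *linking* if some piece of $P^\circ$ contains a port vertex and has $k$ neighbours.

**Corollary 4.6.** *Let $k\ge2$ and let $\mathcal P\supseteq\Sigma_k$ be a finite set of bilabelled patterns. If no member is linking, then $\langle\mathcal P^+\rangle\approx\langle\partial_k\mathcal P^+\rangle$. Otherwise, no finite $k$-system is as expressive as $\langle\mathcal P^+\rangle$.*

*Proof.* The torsos of $P$ and $P^{i+}$ have the same pieces. A piece gains the added vertex as a neighbour exactly when it contains a port vertex. Hence $\kappa((P^{i+})^\circ)=k+1$ if and only if $P$ is linking. Apply Proposition 3.1 and Corollary 4.2. □

**Example 4.7.** The connectors $J'^i$ are linking. So are the exchange patterns $K_3$, $K_4$, $K_{2,2}$ and $K_{3,3}$ of [14, Appendix G]. Their full lifts are beyond every finite $k$-label vocabulary.

Even without linking patterns, the shadow can be stronger than $\mathcal L_k$. Let $k=2$, and let $P$ consist of a triangle $abc$ and an isolated vertex $z$, with in-tuple $(a,z)$ and port $(b,c)$. It is not linking. Since

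$$F\triangleright P=\circledast(F\triangleright A^{12},I\triangleright A^{12})\triangleright A^{12}\triangleright J^2,$$

adding $P$ to $\Sigma_2$ leaves $\mathcal L_2$ unchanged, with treewidth at most 2 [14, Example 4.3]. The full lift contains $I\triangleright A^{13}\triangleright A^{23}\triangleright P^{3+}\triangleright A^{13}=K_4\sqcup K_1$. Counts from graphs of treewidth at most 2 do not determine its count [19].

### 4.3 Sharpness

**Proposition 4.8.** *Let $k\ge2$. For each statement below, there is a finite set of $m$-connectors, each with at most one port, whose closure $\mathcal L$ has $\kappa(\mathcal L)\le k$ and satisfies the statement. Except in item 3, we can take $m=k+1$.*

1. *(Ports.) $\mathcal L$ is global and position-symmetric, and no $k$-FDHN with a finite vocabulary is as expressive.*
2. *(Generation.) $\mathcal L$ is global and position-symmetric, and no finite $k$-system generates the same graphs, even up to isolated vertices.*
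3. *(Sorts.) $\mathcal L$ is global, and no finite $k$-system with one sort has the same expressive power.*
4. *(Globality.) No finite $k$-system has the same expressive power as $\mathcal L$.*

*Proof.* Item 1 uses the CFI construction. The other items duplicate a subtree of a construction; see Appendix E. □

## 5 Conclusion

The attachment number determines how many labels a finitely generated pattern closure needs. For a global closure and $k\ge2$, the shadow has exactly the same expressive power whenever any finite $k$-label system is as expressive. The equivalences for $(k+1)$-WL and for idle lifts are special cases.

Our proof works with all counts that the shadow can compute on the two compared graphs, so the depth it uses may depend on those graphs. This leaves a question about depth.

**Problem 5.1.** *For which $\mathcal Q$ is every network of fixed depth over $\mathcal Q$ simulated by a shadow network whose depth is independent of the input graphs?*

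## A Related Work

### A.1 Higher-order and homomorphism-based GNNs

Dvořák [7] and Dell, Grohe and Rattan [6] described the WL hierarchy by homomorphism counts. Maehara and NT [15] introduced deep homomorphism networks, and Schönherr et al. [22] studied their logical power. The closest work is Maehara [14], from which we take connectors, auxiliary gluing and both lifts. That paper starts from a $k$-label closure and builds one $(k+1)$-label closure of equal power. We start from an arbitrary closure and decide whether its labels can be reduced.

Feng et al. [8] introduced $(k,t)$-FWL, which stores $k$-tuples and aggregates over $t$ further vertices. They bound it by $(k+t)$-WL, with equality at $t=1$. Zhou and Zhang [25] describe its homomorphism counts by a Cops–Robber game. The connector $\partial_T\mathrm{Id}$ is a version of their aggregation with $t=m-k$ and without nested multisets.

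### A.2 Graph algebras

Systems with sorts are hyperedge replacement grammars [3, 12] in which every nonterminal is closed under gluing. The duplication argument of Appendix E is a form of pumping for such grammars. The graphs used for Theorem 4.1(3) contain large $K_{k+1,N}$ minors. These are among the obstructions of Geelen and Joeris [9] to tree decompositions of bounded width and adhesion at most $k$.

### A.3 Homomorphism indistinguishability

Appendix D uses the CFI construction [2] in Roberson's linear-algebraic form [21]. Moving the twist along a robber's strategy [23] is a standard method [5, 19], and Lemma D.1 is close to the pushed invariant of [14, Lemma F.4]. Neuen and Seppelt [20] analyse the same construction under clique-sums.

### A.4 Log-linear models

A distribution in a log-linear model is determined by the corresponding marginals. This is Birch's theorem [1]; see also [4]. Averaging over an equitable partition is used in [11] to reduce linear programs. Lemma C.1 combines these two ideas. We know of no earlier use of this combination to compare homomorphism indistinguishability relations.

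## B Structure of Pieces

In a composite $F=P(F_1,\dots,F_t)$, let $q:V(P)\to V(F)$ be the natural map and let $Z$ be its image. Unlabelled vertices of the operands undergo no identification. Hence the components of $F-Z$ are the pieces of the operands.

*Proof of Proposition 3.1.* **Upper bound.** We induct on the construction. The pattern $I$ has no piece. A piece of a gluing is a piece of an operand, and its number of neighbours does not increase. The same holds for a piece of $F=P(F_1,\dots,F_t)$ that avoids $Z$.

Now let $C$ be a piece of $F$ containing some $q(x)$. Every fibre of $q$ is connected in $P^\circ$, because identifications within $P$ are generated by pairs in a common port. Suppose that two distinct vertices of $Z$ are adjacent, or are both adjacent to one component of $F-Z$. Then they have preimages that are adjacent in $P^\circ$.

Let $a\in N(C)$. By these two observations, a path from $q(x)$ to $a$ in $C\cup\{a\}$ yields a walk in $P^\circ$ from $x$ to an entry of $\boldsymbol r^0$, within $q^{-1}(C\cup\{a\})$. The first entry of $\boldsymbol r^0$ on this walk is mapped to $a$, and it is a neighbour of the piece of $P^\circ$ containing $x$. Therefore $|N(C)|\le\kappa(P^\circ)$.

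**Equality.** For distinct $i,j,l$, the pattern $I\triangleright A^{il}\triangleright A^{jl}\triangleright J^l$ joins labels $i$ and $j$ through an unlabelled vertex. Let $B$ be the gluing of one such pattern for each pair $i,j$. Its labels are distinct and nonadjacent, so $P(B,\dots,B)$ is defined. This composite contains every edge of $P^\circ$, either directly or subdivided by an unlabelled vertex. Its attachment number is thus at least $\kappa(P^\circ)$.

**Computability.** The *profile* of $(F,\boldsymbol p)$ records which positions coincide, which are adjacent, and the family of sets $\{i:p_i\in N(C)\}$ over all pieces $C$. It determines $\kappa(F)$. The profiles of the operands determine whether a composite is defined. They also determine the graph $F[Z]$ and the neighbourhoods of the components of $F-Z$, and hence the profile of the composite. There are finitely many profiles, so saturation from the profile of $I$ finds all that occur. □

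*Proof of Proposition 4.3.* Let $w\ge m$ bound the orders of the connectors in $\mathcal Q$. Let $\mathcal U$ be the finite set of all $k$-connectors, up to isomorphism, with at most $w+1$ vertices and pairwise distinct ports. Repeated ports can be simulated by gluing their operands.

For a piece $C$ of $F\in\mathcal L$, let $F_C$ consist of $C\cup N(C)$ and the edges meeting $C$. Label it by any $k$-tuple whose entries are exactly the vertices of $N(C)$. If $N(C)$ is empty, put all labels on one added isolated vertex.

We show by induction that every such $F_C$ lies in $\langle\mathcal U\rangle$. Write $F=P(F_1,\dots,F_t)$, where $P$ may be gluing or $I$. The vertices of $F_C$ in $Z$, together with the added vertex if there is one, induce a nonempty graph of order at most $w+1$. For every piece $C'$ of an operand $F_j$ that lies in $C$, attach $(F_j)_{C'}$ to this graph at the images of its labels. If $N(C')$ is empty, attach it at an arbitrary vertex. The result is $F_C$, which completes the induction.

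Attaching all pieces of the operands to $F[Z]$ in the same way gives the underlying graph of $F$. □

## C Expressive Power of the Shadow

**Restatement** (Theorem 4.1, items 1 and 2)**.** *If $\mathcal L$ is global, then it contains the idle extensions of the shadow patterns, and of the plain shadow patterns if it is also position-symmetric. If $k\ge2$ and $\kappa(\mathcal L)\le k$, then $\mathcal L\preceq\langle\partial_k\mathcal Q\rangle$.*

### C.1 Proof of item 1

For $k$-labelled patterns $R_{j,S}$, we have

$$(\partial_TP)\big((R_{j,S})_{j,S}\big)=\partial_T\big(P(F_1,\dots,F_t)\big),\qquad F_j=\bigodot_S\iota_SR_{j,S}.\tag{3}$$

Indeed, both sides attach $R_{j,S}$ to $P$ at $\boldsymbol r^j_S$. The isolated vertices added on the right are identified with vertices of $P$. If the left side has no loop, then neither does any intermediate pattern on the right.

We prove $\iota_TR\in\mathcal L$ by induction on $R\in\langle\partial_k\mathcal Q\rangle_T$. The map $\iota_T$ preserves $I$ and commutes with gluing. Suppose that $R$ is the left side of (3). By induction each $F_j$ lies in $\mathcal L$, and so does $F=P(F_1,\dots,F_t)$. The pattern $\iota_TR=\iota_T\partial_TF$ arises from $F$ by applying $J^i$ for all $i\notin T$, so it lies in $\mathcal L$.

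If $\mathcal L$ is position-symmetric, membership of $\iota_TR$ for one $T$ implies it for all $T$. The same induction then applies to the plain shadow.

Finally, $G\equiv_{\mathcal L}H$ implies that the hosts have a common order $n$, since $I\in\mathcal L$. We may assume $n>0$. Cancelling $n^{m-k}$ in $\hom(\iota_TR,\cdot)=n^{m-k}\hom(R,\cdot)$ shows that the counts of $R$ agree. □

### C.2 Proof of item 2

Fix hosts $G,H$ and put $\Omega_j=V(G)^j\sqcup V(H)^j$. A $j$-labelled pattern $F$ defines a function $f_F$ on $\Omega_j$, whose value is the labelled count in the host containing the tuple. Define the projection and the *marginal* by

$$\pi_T:\Omega_m\to\Omega_k,\quad \boldsymbol u\mapsto\boldsymbol u_T,\qquad\qquad (M_Tf)(\boldsymbol v)=\sum_{\pi_T\boldsymbol u=\boldsymbol v}f(\boldsymbol u).$$

For the standard inner products, $\langle M_Tf,a\rangle=\langle f,a\circ\pi_T\rangle$.

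An *algebra* here is a linear space of real functions on a finite set that contains the constants and is closed under pointwise products. By interpolation, it consists of all functions that are constant on the cells of some partition.

**Lemma C.1** (Recovery from marginals)**.** *For each $T$, let $\mathcal A_T$ be an algebra on $\Omega_k$. Let $\mathcal B$ be the algebra on $\Omega_m$ spanned by the products $\prod_T(a_T\circ\pi_T)$ with $a_T\in\mathcal A_T$, and assume $M_T\mathcal B\subseteq\mathcal A_T$ for all $T$. Let $f=\prod_T(h_T\circ\pi_T)$ for arbitrary nonnegative functions $h_T$ on $\Omega_k$. If $M_Tf\in\mathcal A_T$ for all $T$, then $f\in\mathcal B$.*

The factors $h_T$ need not belong to $\mathcal A_T$.

*Proof.* Let $g$ be the orthogonal projection of $f$ onto $\mathcal B$. It is the average of $f$ on each cell of $\mathcal B$, so $g\ge0$.

**Marginals.** The function $a=M_T(f-g)$ lies in $\mathcal A_T$, so $a\circ\pi_T\in\mathcal B$. Thus $\langle a,a\rangle=\langle f-g,a\circ\pi_T\rangle=0$. Hence $M_Tf=M_Tg$ for every $T$.

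**Supports.** If $g(\boldsymbol u)=0$, then the nonnegative function $f$ vanishes on the cell of $\boldsymbol u$. Conversely, if $f(\boldsymbol u)=0$, then $h_T(\boldsymbol u_T)=0$ for some $T$. This gives $(M_Tg)(\boldsymbol u_T)=(M_Tf)(\boldsymbol u_T)=0$, so $g(\boldsymbol u)=0$. Let $Y$ be the common support of $f$ and $g$.

**Entropy.** For a nonnegative function $h$, let $\operatorname{Log}h$ equal $\log h$ where $h>0$, and $0$ elsewhere. On $Y$ we have $\log f=\sum_T(\operatorname{Log}h_T)\circ\pi_T$, and outside $Y$ we have $f-g=0$. Therefore

$$\sum_Y(f-g)\log f=\sum_T\langle M_T(f-g),\operatorname{Log}h_T\rangle=0.$$

The function $\operatorname{Log}g$ is constant on the cells of $\mathcal B$, so

$$\sum_Y(f-g)\log g=\langle f-g,\operatorname{Log}g\rangle=0.$$

Subtraction gives $\sum_Y(f-g)(\log f-\log g)=0$. Each term is nonnegative and vanishes only where $f=g$. Hence $f=g\in\mathcal B$. □

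**Lemma C.2** (Factorisation)**.** *If $k\ge2$ and an $m$-labelled pattern $F$ has $\kappa(F)\le k$, then $f_F=\prod_T(h_T\circ\pi_T)$ with all $h_T\ge0$.*

*Proof.* Once the labelled vertices are mapped, the pieces are mapped independently. Thus $f_F(\boldsymbol u)$ is a product of three kinds of nonnegative factors:

- an equality indicator for each pair of coincident labels;
- an adjacency indicator for each pair of adjacent labels;
- for each piece $C$, the number of maps of $C$ into the host that preserve all edges meeting $C$.

In the last factor, we read the image of each vertex of $N(C)$ from one fixed position naming it. Every factor then depends only on the host and at most $k$ coordinates. Assign it to a set $T$ containing those coordinates, and let $h_T$ be the product of the factors assigned to $T$. □

*Proof of Theorem 4.1(2).* Let $\mathcal A_T$ be the span of the functions $f_R$ with $R\in\langle\partial_k\mathcal Q\rangle_T$. It is an algebra because of $I$ and gluing. Define $\mathcal B$ as in Lemma C.1. For $P\in\mathcal Q\cup\{\mathrm{Id}\}$, put

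$$\Lambda_P(f_1,\dots,f_t)(\boldsymbol u)=\sum_{\varphi:\ \varphi(\boldsymbol r^0)=\boldsymbol u}\ \prod_jf_j(\varphi(\boldsymbol r^j)),$$

where $\varphi$ ranges over the homomorphisms from $P$ to the host of $\boldsymbol u$. We claim that

$$f_1,\dots,f_t\in\mathcal B\quad\Longrightarrow\quad M_T\Lambda_P(f_1,\dots,f_t)\in\mathcal A_T.\tag{4}$$

By multilinearity, it suffices to take $f_j=\prod_S(f_{R_{j,S}}\circ\pi_S)$ with $R_{j,S}$ of sort $S$. The marginal is then the right-hand side of (1) for $\partial_TP$. It is therefore the count of a shadow pattern of sort $T$, or zero. This proves (4). The case $P=\mathrm{Id}$ gives $M_T\mathcal B\subseteq\mathcal A_T$.

We now show by induction that $f_F\in\mathcal B$ for every $F\in\mathcal L$. The cases of $I$ and gluing hold because $\mathcal B$ is an algebra. Let $F=P(F_1,\dots,F_t)$. By (1), (4) and induction, $M_Tf_F\in\mathcal A_T$ for all $T$. Since $\kappa(F)\le k$, Lemmas C.2 and C.1 give $f_F\in\mathcal B$.

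Fix any $T$. We obtain $M_Tf_F=\sum_R\lambda_Rf_R$, a finite combination of shadow counts whose coefficients are the same on both hosts. Summing over the tuples of each host gives

$$\hom(F,G)-\hom(F,H)=\sum_R\lambda_R\big(\hom(R,G)-\hom(R,H)\big).$$

The right-hand side vanishes if the shadow does not distinguish $G$ from $H$. □

**Remark C.3** (Networks with sorts)**.** For a system $\mathcal R$, let $\mathcal A_s$ be the algebra spanned by the counts of sort $s$. A function of the port states is a linear combination of products of cell indicators, one per port. By (1) and induction on $\ell$, every channel of $\mathbf h_s^{(\ell)}$ therefore lies in $\mathcal A_s$. Equal counts give each cell the same size in both hosts, and hence give equal readouts. Conversely, the layers (2) compute every generated count by following (1).

### C.3 Proof of Corollary 4.4

By Example 3.3 and position symmetry, $\mathcal L_k$ is closed under every $\partial_T\mathrm{Id}$. Taking all operands but one to be $I$, we see that the faces of $\iota_SR$ lie in $\mathcal L_k$ whenever $R\in\mathcal L_k$. Also $\kappa(\iota_SR)\le k$, so $\iota_SR\in\mathcal D$.

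The set $\mathcal D$ is invariant under permutations of positions, and hence so is $\widehat{\mathcal L}$. It follows that $\mathcal L_{k+1}\subseteq\widehat{\mathcal L}$. Cancelling an isolated vertex, as in Appendix C.1, gives $\mathcal L_k\preceq\mathcal L_{k+1}$.

For $S=[k+1]\setminus\{i\}$, we have $\partial_T(F\triangleright J^i)=\partial_T\iota_S\partial_SF$. By (3), an application of $\partial_TJ^i$ is thus an application of $\partial_S\mathrm{Id}$ followed by one of $\partial_T\mathrm{Id}$. So $\mathcal L_k$ is closed under $\partial_TJ^i$. It also contains the faces of all members of $\mathcal D$, and therefore contains the closure of the shadow of $\mathcal D\cup\{J^1,\dots,J^{k+1}\}$.

Proposition 3.1 gives $\kappa(\widehat{\mathcal L})\le k$. Theorem 4.1(2) now yields $\widehat{\mathcal L}\preceq\mathcal L_k$. □

## D The CFI Lower Bound

Let $X$ be a graph, not necessarily connected. The graph $X_\emptyset$ has the vertices $(v,\mathbf a)$, where $v\in V(X)$ and $\mathbf a$ is an even-weight binary vector indexed by the edges at $v$. Vertices $(u,\mathbf a)$ and $(v,\mathbf b)$ are adjacent if $uv\in E(X)$ and $a_{uv}=b_{uv}$. For $x\in V(X)$, the graph $X_x$ is defined in the same way, but with odd weight over $x$. We use two standard facts [2, 21].

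**(F1)** *We have $\hom(F,X_\emptyset)=\hom(F,X_x)$ if and only if every homomorphism $F\to X$ lifts to $X_x$. Equality fails for $F=X$.*

Indeed, the lifts of a fixed homomorphism to $X_\emptyset$ are the solutions of a homogeneous linear system over $\mathbb F_2$. Its lifts to $X_x$ solve the same system with another right-hand side, so they form a coset or the empty set. A lift of the identity of $X$ would give an edge set with exactly one vertex of odd degree, which is impossible.

**(F2)** *A path from $y$ to $x$ gives an isomorphism $X_y\to X_x$ that preserves first coordinates and moves only vertices over the path.*

This isomorphism flips the coordinate of each path edge over both of its ends.

**Lemma D.1** (Escape)**.** *Let $\mathcal R$ be a $k$-system and let $X'$ be a component of $X$. For each $\boldsymbol v\in V(X)^k$, let $\beta(\boldsymbol v)\subseteq V(X')$ be a component of $X-\{v_1,\dots,v_k\}$. Suppose that for every $P\in\mathcal R$ and every homomorphism $\psi:P\to X$, there is a vertex*

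$$y\in\bigcap_{j=0}^t\beta(\psi(\boldsymbol r^j))\setminus\psi(V(P)).\tag{5}$$

*Then $X_\emptyset\equiv_{\langle\mathcal R\rangle}X_x$ for every $x\in V(X')$.*

*Proof.* Condition (5) holds automatically for $I$ and gluing, so we treat them as connectors. We prove the following by induction on a generated pattern $(R,\boldsymbol p)$: for every $\psi:R\to X$ and every $x\in\beta(\psi(\boldsymbol p))$, some lift of $\psi$ to $X_x$ gives all labelled vertices the zero vector.

Let $R=P(R_1,\dots,R_t)$. The map $\psi$ induces homomorphisms on $P$ and on the operands. Choose $y$ as in (5). Since $P$ is mapped away from $y$, zero vectors define a lift of $P$ to $X_y$. By induction each $R_j$ lifts to $X_y$ with zero vectors at its labels. These lifts agree on identified vertices, so they define a lift of $R$.

Apply (F2) to a path from $y$ to $x$ inside $\beta(\psi(\boldsymbol p))$. The path avoids the images of the labels, so their vectors remain zero. This completes the induction.

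A further application of (F2) gives a lift to $X_x$ for any $x\in V(X')$. Now apply (F1). □

**Restatement** (Theorem 4.1, item 3)**.** *For $k\ge1$, if $\kappa(\mathcal L)>k$, then no finite $k$-system is as expressive as $\mathcal L$.*

*Proof.* Let $w\ge k$ bound the orders of the connectors of $\mathcal R$. Choose $F\in\mathcal L$ with a piece $C$ such that $|N(C)|>k$. Put $X=F^{\odot(w+1)}\in\mathcal L$. This graph contains $w+1$ disjoint copies of $C$, each adjacent to every vertex of $N(C)$. Let $X'$ be the component containing them.

Every $k$-tuple $\boldsymbol v$ misses some copy of $C$ and some vertex of $N(C)$. All copies missed by $\boldsymbol v$ are connected through that vertex. Let $\beta(\boldsymbol v)$ be the component containing them.

The image of a connector has at most $w$ vertices, so it misses some copy of $C$. Any vertex of that copy satisfies (5). By Lemma D.1, $\mathcal R$ does not distinguish $X_\emptyset$ from $X_x$ for $x\in V(X')$. By (F1), the member $X$ of $\mathcal L$ does. □

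## E Proof of Proposition 4.8

Throughout, $w\ge k$ bounds the orders of the connectors in the finite $k$-label vocabulary under consideration.

### E.1 Ports

Let $Q$ be the bilabelled pattern on $K_{2k+1}\sqcup K_1$ whose in-tuple lists $k$ clique vertices and the isolated vertex. Its port lists the other $k+1$ clique vertices. Let $\mathcal L$ be generated by $\Sigma_{k+1}$ and all position permutations of $Q$. It is global and position-symmetric, and $\kappa(\mathcal L)=k$ by Proposition 3.1.

Let $X$ consist of $2k+1$ disjoint paths on $w+1$ vertices, called *legs*, whose first vertices form a clique. Using $\Sigma_{k+1}$, build a leg at each of the $k+1$ labels. Apply $Q$, and glue a leg to each of the $k$ labelled clique vertices. This shows that $X\sqcup K_1\in\mathcal L$. The graphs $X_\emptyset$ and $X_x$ have the same order, so $\mathcal L$ distinguishes them by (F1).

Let $\beta(\boldsymbol v)$ be the component containing the legs missed by $\boldsymbol v$. Under any homomorphism to $X$, the two tuples of a bilabelled pattern with $k$ labels meet at most $2k$ legs. A remaining leg has a vertex outside the image of the pattern, and this vertex satisfies (5). The image of $\circledast$ has at most $k+1$ vertices, so it misses a whole leg. By Lemma D.1, the $k$-FDHN does not distinguish the pair. □

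### E.2 Construction trees and windmills

Let $F$ be generated by a finite $k$-system, and fix a construction tree, counting $I$ and gluing as connectors. The pattern $R_\nu$ built at a node $\nu$ maps naturally to $F$. Let $U_\nu$ be the image of its unlabelled vertices, and let $Z_\nu$ be the image of the connector used at $\nu$. Later steps neither identify unlabelled vertices nor give them new edges. This has three consequences.

- **(T1)** We have $|N(U_\nu)|\le k$ and $|Z_\nu|\le w$.
- **(T2)** A nonempty connected subset of $U_\nu\setminus Z_\nu$ lies in $U_{\nu'}$ for some child $\nu'$ of $\nu$.
- **(T3)** Let $F_{\nu,M}$ be the union of $M\ge1$ copies of $F$, identified outside $U_\nu$. This graph is generated, by replacing $R_\nu$ with $R_\nu^{\odot M}$.

Let $m>k$. There are connected graphs $C_1,\dots,C_m$, each with an edge, such that the only homomorphisms $C_i\to C_j$ are the identities with $i=j$ [13, Chapter 4]. Choose $c_i\in V(C_i)$ with $C_i-c_i$ connected. The *windmill* $W_i^d$ consists of $d$ copies of $C_i$ identified at $c_i$. The common vertex is its *hub*, and the copies of $C_i-c_i$ are its *petals*.

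Let $W$ be the pattern $C_1\sqcup\dots\sqcup C_m$ labelled by $(c_1,\dots,c_m)$. Define

$$\mathcal M_0=\langle W\rangle=\{W^{\odot N}:N\ge0\},\qquad \mathcal M_1=\langle W,J^1,\dots,J^m\rangle.$$

Let $\mathcal M_2$ be generated by the $J^i$ and all position permutations of $W$. Then $\mathcal M_1$ is global, and $\mathcal M_2$ is global and position-symmetric. In all three closures, distinct positions lie in distinct components, so $\kappa=1$.

Call a component *nontrivial* if it has an edge. By induction, the nontrivial components of a member of $\mathcal M_1$ are windmills. In a member of $\mathcal M_2$, they consist of copies of the $C_i$ identified at their distinguished vertices, and every $C_i$ is used equally often in total.

### E.3 Generation

Take $m=k+1$. Suppose that a finite $k$-system generates the graphs of $\mathcal M_2$ up to isolated vertices. Let $N>w+k$, and let $F$ be a generated graph whose nontrivial components are $W_1^N,\dots,W_m^N$.

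Choose a lowest node $\nu$ such that $U_\nu$ contains a petal. One exists, since some petal avoids the labels of $F$. By (T2), every petal inside $U_\nu$ meets $Z_\nu$, so there are at most $w$ such petals.

If a hub belonged to $U_\nu$, each of its petals would lie in $U_\nu$ or meet $N(U_\nu)$. This would give $N\le w+k$. Hence $U_\nu$ contains no hub, and every windmill meeting $U_\nu$ also meets $N(U_\nu)$. By (T1), some windmill avoids $U_\nu$.

The generated graph $F_{\nu,2}$ has $m$ nontrivial components, and the $i$-th maps to $C_i$. If it belonged to $\mathcal M_2$ up to isolated vertices, these components would be $W_1^d,\dots,W_m^d$ with a common $d$. But one component is unchanged and another has gained vertices. This is a contradiction. □

### E.4 Sorts and globality

**Lemma E.1** (Types)**.** *If $F\in\mathrm{cl}(\mathcal M_1)$, then every nontrivial component of $F$ is homomorphically equivalent to exactly one $C_i$.*

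We call $i$ the *type* of the component.

*Proof.* Two hosts are indistinguishable over $\mathcal M_1$ if they have the same order and the same windmill counts. Each windmill with at least one petal has exactly one homomorphism to $C=C_1\sqcup\dots\sqcup C_m$. Hence the categorical product $F\times C$ is indistinguishable from $F$ padded with isolated vertices. It follows that $\hom(F,F\times C)>0$, so every component of $F$ maps to some $C_j$.

Let $F'$ arise from $F$ by deleting the edges of every component that receives no homomorphism from any $C_i$. Then $F'\equiv_{\mathcal M_1}F$, so the inclusion $\mathrm{Hom}(F,F')\subseteq\mathrm{Hom}(F,F)$ is an equality. The identity map then shows that $F'=F$. Thus every nontrivial component $K$ satisfies $C_i\to K\to C_j$ for some $i,j$, and any such $i,j$ are equal. □

For $\psi:K\to C_i$, let $\gamma(\psi)$ be the number of components of $K-\psi^{-1}(c_i)$. Let $\gamma_i(F)$ be the maximum of $\gamma(\psi)$ over all components $K$ of $F$ and all $\psi:K\to C_i$, or $0$ if there is no such map. Lifting $\psi$ to $W_i^d$ amounts to choosing a petal for each of the $\gamma(\psi)$ components. Therefore

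$$\hom(K,W_i^d)=\sum_{\psi:K\to C_i}d^{\gamma(\psi)}.$$

In particular, $\hom(W_i^N,W_i^d)=d^N$ for $N,d\ge1$.

For $g\ge1$ and $b\in\{0,1\}$, let $Y_i^{g,b}$ be the disjoint union of $\binom gs$ copies of $W_i^{s+1}$ over all $0\le s\le g$ with $s\equiv b\pmod2$. If $K$ is connected and $\gamma_i(K)\le g$, then taking a $g$-th finite difference gives

$$\hom(K,Y_i^{g,0})-\hom(K,Y_i^{g,1})=(-1)^g\,g!\;\big|\{\psi:K\to C_i:\ \gamma(\psi)=g\}\big|.\tag{6}$$

**Lemma E.2.** *Let $\mathcal R$ be a finite $k$-system with $\mathcal M_0\preceq\langle\mathcal R\rangle$, and let $i\in[m]$. Then there are a generated graph $F$, a component $K$ of $F$, a homomorphism $\psi:K\to C_i$ and a node $\nu$ such that $U_\nu$ contains a component of $K-\psi^{-1}(c_i)$ but does not contain $K$.*

*Proof.* By (6), the pattern $W^{\odot(w+1)}$ distinguishes the two hosts $Y_i^{w+1,b}\sqcup\bigsqcup_{j\ne i}C_j$ for $b=0,1$. Some generated $F$ must distinguish them too. By (6) again, $F$ has a component $K$ with a map $\psi:K\to C_i$ such that $\gamma(\psi)>w$.

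If $K$ contains a labelled vertex of $F$, take $\nu$ to be the root. One of the components of $K-\psi^{-1}(c_i)$ avoids the at most $k$ labelled vertices.

Otherwise, take a lowest node $\eta$ with $K\subseteq U_\eta$. Some component of $K-\psi^{-1}(c_i)$ avoids $Z_\eta$. By (T2) it lies in $U_\nu$ for a child $\nu$, and $K\not\subseteq U_\nu$ by the choice of $\eta$. □

*Proof of Proposition 4.8(3).* Take $m=k\,3^{\binom k2}+1$, and suppose that a finite one-sorted system has $\langle\mathcal R\rangle\approx\mathcal M_1$.

For each $i$, apply Lemma E.2. Some edge of $K$ leaves $U_\nu$. Hence the generated pattern $R_\nu$ has a label in a nontrivial component that maps to $K$, and so to $C_i$. By Lemma E.1, this component has type $i$.

Record the position of that label. For each pair of positions of $R_\nu$, also record whether they coincide, are adjacent, or neither. There are fewer than $m$ possible records, so two types $i\ne j$ have the same record. The two patterns induce the same labelled graph on their labels, so their gluing is defined and is generated. It has a component receiving homomorphisms from both $C_i$ and $C_j$, contrary to Lemma E.1. □

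*Proof of Proposition 4.8(4).* Take $m=k+1$. We first show that

$$\gamma_1(F)=\dots=\gamma_m(F)\qquad\text{for every }F\in\mathrm{cl}(\mathcal M_0).\tag{7}$$

Lemma E.1 applies to $F$, since $\mathcal M_0\subseteq\mathcal M_1$. Suppose that $\gamma_j(F)<\gamma_i(F)=g$. An isolated vertex has $\gamma_i=\gamma_j=1$, so $g$ is attained by a nontrivial component, which has type $i$. For $b=0,1$, put

$$G_b=Y_i^{g,b}\sqcup Y_j^{g,1-b}\sqcup\bigsqcup_{l\ne i,j}C_l,$$

and pad these hosts with isolated vertices to a common order. For $N\ge1$, the number $\hom(W_l^N,Y_l^{g,b})$ does not depend on $l$. Hence $G_0\equiv_{\mathcal M_0}G_1$.

Every component of $F$ has a positive count in both hosts. By (6), the two counts agree unless the component has type $i$. For the components of type $i$, all nonzero differences have the same sign, and at least one difference is nonzero. Thus $\hom(F,G_0)\ne\hom(F,G_1)$. This contradiction proves (7).

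Now suppose that a finite $k$-system has $\langle\mathcal R\rangle\approx\mathcal M_0$, and apply Lemma E.2 with $i=1$. In $F_{\nu,M}$, the $M$ copies of $K$ share a vertex and form one component. Map each copy to $C_1$ by $\psi$. The component of $K-\psi^{-1}(c_1)$ inside $U_\nu$ now occurs $M$ times, so $\gamma_1(F_{\nu,M})\ge M$.

By (T1), at most $k$ components of $F$ meet both $U_\nu$ and its complement. Some type $j$ does not occur among them. Duplication preserves types, and every other component is either kept or copied whole. Hence $\gamma_j(F_{\nu,M})=\gamma_j(F)$ for all $M$. For large $M$, the generated graph $F_{\nu,M}$ violates (7). □
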